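# A SHORT PROOF OF STRONG CONVERGENCE FOR SPLIT EQUALITY FIXED POINT AND COMMON NULL POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Eslamian, Azarmi and Zamani Eskandani, under its original hypotheses. The theorem concerns consistent split equality problems in Hilbert spaces with finitely many inverse strongly monotone mappings and finitely many quasi-nonexpansive mappings satisfying a demiclosedness condition. The proof consists of one recursive inequality and one weak compactness argument. It needs no preliminary boundedness proof, no division into monotone and nonmonotone cases, and no lemma on nonmonotone sequences. It also covers unbounded step-sizes, which the theorem allows but the original proof does not treat.

**Key Words and Phrases:** Split equality problem, Halpern iteration, quasi-nonexpansive mapping, inverse strongly monotone mapping.

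**2020 Mathematics Subject Classification:** 47J25, 47H09, 47H05, 65J15.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Moudafi's split equality fixed point problem [8] asks for fixed points $x$ and $y$ of two given mappings such that $Ax=By$. Eslamian, Azarmi and Zamani Eskandani [4] studied the version whose solution set is

$$
\Omega=\Big\{(x,y):\ x\in\bigcap_{i=1}^m\big(Fix(T_i)\cap F_i^{-1}(0)\big),\ \ y\in\bigcap_{i=1}^m\big(Fix(S_i)\cap G_i^{-1}(0)\big),\ \ Ax=By\Big\},\tag{1.1}
$$

where $T_i,S_i$ are quasi-nonexpansive and $F_i,G_i$ are inverse strongly monotone. Their algorithm combines Halpern's anchoring [5] with a step-size rule which, as in Zhao [12], does not involve the norms of $A$ and $B$. Their main result [4, Theorem 3.1], restated as Theorem 3.1 below, asserts its strong convergence.

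The proof in [4] first bounds the iterates. It then distinguishes two cases, according to whether the distance to the intended limit eventually decreases, and applies lemmas of Xu [11] and Maingé [7]. It also uses representations by averaged mappings, the demiclosedness principle for nonexpansive mappings, and the variational characterization of the metric projection.

Shorter arguments are known for the Halpern iteration of a strongly quasi-nonexpansive sequence of mappings, a setting studied by Aoyama, Kimura and Kohsaka [2] (see also [1, Theorem 5.3]). The shortest we know, and the closest to ours, is that of Khatibzadeh and Mohebbi [6, Theorem 2.3]. It proves boundedness and then delegates the nonmonotone case to a lemma of Saejung and Yotkaew [9]. The recent finite-dimensional treatment in [3] also relies on a separate lemma for nonmonotone sequences.

These general results do not apply directly to the algorithm of [4]. An admissible step can move a point by a fixed amount while bringing it arbitrarily little closer to $\Omega$. Moreover, the step-sizes can tend to infinity, although their boundedness is invoked in [4] to obtain (3.12) and (3.13) there. Example 5.1 exhibits both phenomena.

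The purpose of this paper is to prove the full theorem directly. We derive one inequality,

$$
\Gamma_{n+1}\le(1-\beta_n)\Gamma_n+\beta_n(d^2-E_n),
$$

where $\Gamma_n$ is a squared error and $d$ is the distance from the anchor to $\Omega$. The quantity $E_n$ is essentially a squared distance to the anchor plus the squared residuals weighted by $1/\beta_n$. As in a penalty method, $\liminf E_n\ge d^2$, and convergence follows at once.

Several ingredients are borrowed. The product space formulation is standard. Keeping the negative term in the identity for the anchoring step, and then comparing distances to the anchor, is done in [6]. Dividing residuals by $\beta_n$ to avoid Maingé's lemma is a device we recall from work on self-adaptive split algorithms; compare Wang and Xu [10]. Our last step is the usual proof of a special case of Xu's lemma [11].

We add two observations. First, a bound on $E_n$ gives both weak compactness and vanishing residuals, so the iterates need not be bounded in advance. Second, if the error is measured just after the step involving $A$ and $B$, the length of that step never has to be estimated. This is why unbounded step-sizes cause no extra work.

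## 2. Preliminaries and lemmas

Let $H$ be a real Hilbert space. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. We use the basic facts that bounded sequences have weakly convergent subsequences, that weakly convergent sequences are bounded, and that the norm is weakly lower semicontinuous.

A mapping $F:H\to H$, with fixed point set $Fix(F)$, is called

- *quasi-nonexpansive* if $Fix(F)\ne\emptyset$ and $\|Fx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in Fix(F)$;
- *$\kappa$-inverse strongly monotone*, where $\kappa>0$, if $\langle Fx-Fy,x-y\rangle\ge\kappa\|Fx-Fy\|^2$ for all $x,y\in H$;
- *demiclosed at $0$* if $x_n\rightharpoonup x$ and $Fx_n\to0$ imply $Fx=0$.

If $F$ is demiclosed at $0$, then $F^{-1}(0)$ is clearly weakly sequentially closed.

**Lemma 2.1.** (a) *If $p,\xi_0,\dots,\xi_m\in H$ and $\sum_{i=0}^m\alpha_i=1$, then*

$$
\Big\|\sum_i\alpha_i\xi_i-p\Big\|^2=\sum_i\alpha_i\|\xi_i-p\|^2-\sum_{i<j}\alpha_i\alpha_j\|\xi_i-\xi_j\|^2.\tag{2.1}
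$$

(b) *If $\langle g,x-p\rangle\ge\kappa\|g\|^2$ and $\lambda\ge0$, then*

$$
\|x-\lambda g-p\|^2\le\|x-p\|^2-\lambda(2\kappa-\lambda)\|g\|^2.\tag{2.2}
$$

(c) *Every $\kappa$-inverse strongly monotone mapping $F:H\to H$ is demiclosed at $0$.*

*Proof.* For (a) and (b), expand the squares. For (c), let $x_n\rightharpoonup x$ and $Fx_n\to0$. Passing to the limit in $\kappa\|Fx_n-Fx\|^2\le\langle Fx_n-Fx,x_n-x\rangle$ gives $\kappa\|Fx\|^2\le0$. $\square$

## 3. Main results

The following is [4, Theorem 3.1], with the limit identified. We write $\lambda_n^{(i)}$ and $\sigma_n^{(i)}$ for the products denoted there by $\mu^{(i)}\theta_n^{(i)}$ and $\rho^{(i)}\delta_n^{(i)}$.

**Theorem 3.1.** *Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators between real Hilbert spaces. For $1\le i\le m$, let $T_i,F_i:H_1\to H_1$ and $S_i,G_i:H_2\to H_2$. Assume that $T_i$ and $S_i$ are quasi-nonexpansive, that $T_i-I$ and $S_i-I$ are demiclosed at $0$, and that $F_i$ and $G_i$ are inverse strongly monotone with constants $\kappa_i$ and $\iota_i$. Assume that the set $\Omega$ in (1.1) is nonempty.*

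*Given $(x_0,y_0)$ and an anchor $a=(a_1,a_2)$ in $H_1\times H_2$, define for $n\ge0$*

$$
\begin{cases}
z_n=x_n-\gamma_nA^*(Ax_n-By_n),\\
t_n=\alpha_n^{(0)}z_n+\sum_{i=1}^m\alpha_n^{(i)}T_iz_n,\\
u_n=(I-\lambda_n^{(m)}F_m)\circ\dots\circ(I-\lambda_n^{(1)}F_1)t_n,\\
x_{n+1}=\beta_na_1+(1-\beta_n)u_n,\\[2pt]
w_n=y_n+\gamma_nB^*(Ax_n-By_n),\\
s_n=\alpha_n^{(0)}w_n+\sum_{i=1}^m\alpha_n^{(i)}S_iw_n,\\
v_n=(I-\sigma_n^{(m)}G_m)\circ\dots\circ(I-\sigma_n^{(1)}G_1)s_n,\\
y_{n+1}=\beta_na_2+(1-\beta_n)v_n.
\end{cases}\tag{3.1}
$$

*Here $\gamma_n\ge0$ is arbitrary if $Ax_n=By_n$. Otherwise, for a fixed $\epsilon>0$,*

$$
\epsilon<\gamma_n<\frac{2\|Ax_n-By_n\|^2}{\|A^*(Ax_n-By_n)\|^2+\|B^*(Ax_n-By_n)\|^2}-\epsilon.\tag{3.2}
$$

*Suppose that, for $1\le i\le m$,*

(i) *$\sum_{j=0}^m\alpha_n^{(j)}=1$ and $\liminf_n\alpha_n^{(0)}\alpha_n^{(i)}>0$;*

(ii) *$\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum_n\beta_n=\infty$;*

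(iii) *$\{\lambda_n^{(i)}\}$ and $\{\sigma_n^{(i)}\}$ lie in compact subintervals of $(0,2\kappa_i)$ and $(0,2\iota_i)$, respectively.*

*Then $\{(x_n,y_n)\}$ converges strongly to the point of $\Omega$ nearest to $a$.*

*Proof.* Work in $H=H_1\times H_2$, with $\|(x,y)\|^2=\|x\|^2+\|y\|^2$. Put

$$
L(x,y)=Ax-By,\qquad p_n=(x_n,y_n),\qquad q_n=(z_n,w_n),\qquad h_n=(u_n,v_n).
$$

Since $L^*r=(A^*r,-B^*r)$, we have

$$
q_n=p_n-\gamma_nL^*Lp_n,\qquad p_{n+1}=\beta_na+(1-\beta_n)h_n.
$$

The mappings $T_i-I$, $S_i-I$, $F_i$, $G_i$ are demiclosed at $0$ and $L$ is weakly continuous, so $\Omega$ is weakly sequentially closed. Hence $d=\inf_{p\in\Omega}\|p-a\|$ is attained, at a weak cluster point of a minimizing sequence. Let $p^*=(x^*,y^*)\in\Omega$ be any point attaining it, and put

$$
\Gamma_n=\|q_n-p^*\|^2.
$$

**Step 1. The recursive inequality.** Let $t_n^0=t_n$ and $t_n^i=(I-\lambda_n^{(i)}F_i)t_n^{i-1}$, so that $t_n^m=u_n$. Define $s_n^0=s_n,\dots,s_n^m=v_n$ in the same way, and set

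$$
R_n=\sum_{i=1}^m\big(\|T_iz_n-z_n\|^2+\|F_it_n^{i-1}\|^2+\|S_iw_n-w_n\|^2+\|G_is_n^{i-1}\|^2\big).
$$

By (i) and (iii), after discarding finitely many $n$, the numbers

$$
\alpha_n^{(0)}\alpha_n^{(i)},\qquad\lambda_n^{(i)}(2\kappa_i-\lambda_n^{(i)}),\qquad\sigma_n^{(i)}(2\iota_i-\sigma_n^{(i)})\qquad(1\le i\le m)
$$

have a common lower bound $c>0$. The weights $\alpha_n^{(0)},\dots,\alpha_n^{(m)}$ then have the same sign and sum to $1$, so they lie in $(0,1)$. Quasi-nonexpansiveness with (2.1), and $F_ix^*=0$ with (2.2), give respectively

$$
\begin{aligned}
\|t_n^0-x^*\|^2&\le\|z_n-x^*\|^2-c\sum_{i=1}^m\|T_iz_n-z_n\|^2,\\
\|t_n^i-x^*\|^2&\le\|t_n^{i-1}-x^*\|^2-c\|F_it_n^{i-1}\|^2\qquad(1\le i\le m).
\end{aligned}
$$

Adding these inequalities and their counterparts in $H_2$, we get

$$
\|h_n-p^*\|^2\le\Gamma_n-cR_n.\tag{3.3}
$$

By (2.1) again,

$$
\|p_{n+1}-p^*\|^2=(1-\beta_n)\|h_n-p^*\|^2+\beta_nd^2-\beta_n(1-\beta_n)\|h_n-a\|^2.\tag{3.4}
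$$

Finally,

$$
\Gamma_{n+1}\le\|p_{n+1}-p^*\|^2-\epsilon^2\|L^*Lp_{n+1}\|^2.\tag{3.5}
$$

Indeed, this is trivial if $Lp_{n+1}=0$. Otherwise $g=L^*Lp_{n+1}$ satisfies $\langle g,p_{n+1}-p^*\rangle=\|Lp_{n+1}\|^2>0$, because $Lp^*=0$. Thus (2.2) applies with $\kappa=\|Lp_{n+1}\|^2/\|g\|^2$, and (3.2) says that both $\gamma_{n+1}$ and $2\kappa-\gamma_{n+1}$ exceed $\epsilon$.

Combining (3.3)–(3.5), we obtain

$$
\Gamma_{n+1}\le(1-\beta_n)\Gamma_n+\beta_n(d^2-E_n),\tag{3.6}
$$

where

$$
E_n=(1-\beta_n)\|h_n-a\|^2+\frac{c(1-\beta_n)R_n+\epsilon^2\|L^*Lp_{n+1}\|^2}{\beta_n}\ \ge0.
$$

**Step 2. We have $\liminf_nE_n\ge d^2$.** Suppose that $E_n\to\ell<\infty$ along a subsequence. We must show that $\ell\ge d^2$. All limits in this step are taken along that subsequence.

Since $\beta_n\to0$, the definition of $E_n$ shows that $h_n$ is bounded along the subsequence, that $R_n\to0$, and that $L^*Lp_{n+1}\to0$. Refining the subsequence, assume that $h_n\rightharpoonup\hat p=(\hat x,\hat y)$.

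Then $p_{n+1}=\beta_na+(1-\beta_n)h_n\rightharpoonup\hat p$. Hence $L^*L\hat p=0$, and so $\|L\hat p\|^2=\langle L^*L\hat p,\hat p\rangle=0$. Next, since $R_n\to0$,

$$
t_n^0-z_n=\sum_{i=1}^m\alpha_n^{(i)}(T_iz_n-z_n)\to0,\qquad t_n^i-t_n^{i-1}=-\lambda_n^{(i)}F_it_n^{i-1}\to0.
$$

As $t_n^m=u_n\rightharpoonup\hat x$, each of $z_n,t_n^0,\dots,t_n^m$ converges weakly to $\hat x$. Demiclosedness and $R_n\to0$ now give $T_i\hat x=\hat x$ and $F_i\hat x=0$ for every $i$. In the same way, $S_i\hat y=\hat y$ and $G_i\hat y=0$. Therefore $\hat p\in\Omega$, and

$$
d^2\le\|\hat p-a\|^2\le\liminf\,(1-\beta_n)\|h_n-a\|^2\le\ell.
$$

**Step 3. Conclusion.** Let $\eta>0$. By Step 2, there is an $N$ such that $d^2-E_n\le\eta$ for all $n\ge N$. For these $n$, inequality (3.6) gives $\Gamma_{n+1}-\eta\le(1-\beta_n)(\Gamma_n-\eta)$, and hence

$$
\Gamma_{n+1}-\eta\le(\Gamma_N-\eta)\prod_{k=N}^n(1-\beta_k).
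$$

The product tends to $0$ because $\sum_k\beta_k=\infty$. Since $\eta$ is arbitrary, $\Gamma_n\to0$. By (3.3) and (3.4),

$$
\|p_{n+1}-p^*\|^2\le\Gamma_n+\beta_nd^2\to0.
$$

This holds for any point $p^*$ of $\Omega$ nearest to $a$, so that point is also unique. $\square$

## 4. Corollaries

Taking $a=0$ gives the following result; compare [4, Theorem 4.1].

**Corollary 4.1.** *Under the hypotheses of Theorem 3.1 with $a=0$, the sequence $\{(x_n,y_n)\}$ converges strongly to the element of $\Omega$ of least norm.*

The proof above never uses continuity of $F_i$ or $G_i$, so their hypotheses can be weakened.

**Corollary 4.2.** *Theorem 3.1 remains true if, instead of being inverse strongly monotone, $F_i$ and $G_i$ are demiclosed at $0$ and satisfy, with $\kappa_i,\iota_i>0$,*

$$
\langle F_ix,x-x^*\rangle\ge\kappa_i\|F_ix\|^2,\qquad\langle G_iy,y-y^*\rangle\ge\iota_i\|G_iy\|^2
$$

*for all $(x,y)\in H_1\times H_2$ and $(x^*,y^*)\in\Omega$.*

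*Proof.* These are the only properties of $F_i$ and $G_i$ used in the proof of Theorem 3.1. $\square$

## 5. Example

This section justifies the two statements about step-sizes made in the introduction. It is not needed for the proof.

**Example 5.1.** Let $H_1=H_3=\ell^2$, with standard basis $e_1,e_2,\dots$, and let $Ae_j=e_j/j$. Let $H_2=\{0\}$, so that the second variable can be dropped. Take $m=1$, $T_1=I$, $F_1=0$, $a=0$, $\epsilon=1/2$, and any parameters satisfying (i)–(iii). Then $\Omega=\{0\}$ and (3.1) becomes

$$
x_{n+1}=(1-\beta_n)(I-\gamma_nA^*A)x_n.
$$

(a) *The step-sizes may tend to infinity.* Choose $x_0$ with no zero coordinate, and let $\gamma_n=(n+1)^2$. Step $n$ multiplies the $j$th coordinate by $(1-\beta_n)\big(1-(n+1)^2/j^2\big)$. By induction, the nonzero coordinates of $x_n$ are exactly those with $j>n$. Hence

$$
0<\|A^*Ax_n\|\le\frac{\|Ax_n\|}{n+1}.
$$

The upper bound in (3.2) is therefore at least $2(n+1)^2-1/2>\gamma_n$, so (3.2) holds for every $n$.

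(b) *A small gain in distance does not force a short step.* For $k\ge2$, let $\xi_k=e_k+k^{-2}e_1$. Then

$$
A^*A\xi_k=k^{-2}(e_k+e_1),\qquad\frac{2\|A\xi_k\|^2}{\|A^*A\xi_k\|^2}=k^2+1,
$$

so the step-size $k^2$ is admissible at $\xi_k$. It leads to the point $\zeta_k=\xi_k-k^2A^*A\xi_k=-(1-k^{-2})e_1$. We have

$$
\|\xi_k\|-\|\zeta_k\|\to0,\qquad\text{whereas}\qquad\|\xi_k-\zeta_k\|=\sqrt2.
$$

For a strongly quasi-nonexpansive sequence of mappings fixing $0$, the first relation and the boundedness of $\{\xi_k\}$ would by definition imply $\xi_k-\zeta_k\to0$. Thus the steps permitted by (3.2) need not have the property assumed in [1, Theorem 5.3] and [6, Theorem 2.3].
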